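# The Mean-Field Limit for Deferrable Loads Using a Single Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible electric loads can help to balance a power grid if each one responds at random to a broadcast signal. Meyn, Barooah, Bušić, Chen and Ehren base the design of this signal on a mean-field limit theorem. Its assumptions are that the loads have a finite state space and move independently given the past, that the transition matrix and feedback law are continuous, and that the initial empirical distributions converge. Its conclusion is that the empirical distribution at each fixed time converges with probability one.

This paper gives a short, self-contained proof under the same assumptions. A likelihood ratio has mean one, so it cannot grow exponentially with the population. Differentiating the resulting bound at the origin yields the mean-field equation. No martingale array, concentration inequality, moment expansion or law of large numbers is used.

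## I. Introduction

Wind and solar generation create a need for resources that can follow a regulation signal. Many loads can play this role, since their owners care about the service delivered and not about its exact timing. In the architecture of Meyn et al. [1], a *balancing authority* (BA) broadcasts one number at each time step, and each load uses it to adjust its switching probabilities.

The BA designs its feedback law using a deterministic model of the population. The justification is [1, Theorem 2.5], which states that the empirical distribution of the loads converges to the state of this model. The proof of that theorem is our subject.

Results of this type predate [1]. Almost sure convergence for synchronous finite-state populations appears in [2, Theorem 4.1], and controlled populations are treated in [3]. One can build all population sizes from common uniform variables, as in [3, Lemma 6], and appeal to the classical strong law. This gives almost sure convergence only for that construction.

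The standard proofs that allow any construction write the empirical distribution as its conditional mean plus an error $W^N$. They estimate the error, and then use induction on time. Three estimates are in use:

(i) In [1] the loads are represented as linear systems driven by random matrices. The error is identified with a martingale array, and the Hoeffding–Azuma inequality is applied.

(ii) Conditioning on the past allows Hoeffding's inequality for independent variables to be applied directly, as in the proof of [4, Lemma 4]. A self-contained version must also prove that inequality.

(iii) Expanding the fourth power of the centered sum, and counting the terms that survive, gives $\mathsf E\|W^N\|^4=O(N^{-2})$. This is Cantelli's argument, which is standard in particle filtering [5]. It is the simplest earlier proof known to us.

The proof given here keeps the induction and removes both the error term and its estimate. Its only probabilistic computation is that a product of independent mean-one factors has mean one. It is much shorter than (i), and shorter than a self-contained version of (ii). Its length is about that of (iii), so the gain over that argument is in what must be computed: a first derivative replaces the centering, the expansion and the count. Section II-C shows that the estimate is not merely disguised, since the proof still works in a model where the estimates in (i)–(iii) are false.

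The ingredients come from the theory of large deviations, and are not new. Products of ratios $u/Pu$ are used by Donsker and Varadhan [6], and large deviations for discrete-time particle systems are developed in [7]. The closest idea is that of Ellis [8], who obtains exponential convergence from differentiability at the origin of a limiting log moment generating function. The contribution here is to apply this idea conditionally, one time step at a time, so that none of the surrounding theory is needed.

The theorem is stated and proved in Section II. Its assumptions are verified for the pool model of [1] in Section III, and Section IV lists some limitations.

## II. Mean-field limit for a population of loads

### A. Control architecture

The state space $\mathsf X$ is finite, and $\mathsf S$ denotes the simplex of probability measures on $\mathsf X$, regarded as row vectors. For a function $f\colon\mathsf X\to\mathbb R$, a measure $\mu\in\mathsf S$ and a transition matrix $P$, write
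$$
\mu(f)=\sum_x\mu(x)f(x),\qquad Pf\,(x)=\sum_y P(x,y)f(y).
$$

In a population of $N$ loads, $X^i_t$ is the state of load $i$ at time $t$; its dependence on $N$ is suppressed. The empirical distribution $\mu^N_t$ is defined by
$$
\mu^N_t(f)=\frac1N\sum_{i=1}^N f(X^i_t),
$$
and $\mathcal F^N_t$ is the $\sigma$-algebra generated by the states of these loads up to time $t$. The model of [1] has two components:

(i) The BA broadcasts $\zeta^N_t=\phi_t(\mu^N_0,\dots,\mu^N_t)$, for functions $\phi_t\colon\mathsf S^{t+1}\to\mathbb R$ that are the same for every $N$.

(ii) The loads share a family of transition matrices $\{P_\zeta:\zeta\in\mathbb R\}$. Given $\mathcal F^N_t$, the next states are independent, and $X^i_{t+1}$ has distribution $P_{\zeta^N_t}(X^i_t,\,\cdot\,)$.

In [1, eq. (33)], property (ii) is expressed by driving each transition with its own i.i.d. noise variable. We need only the following consequence: for each $g\colon\mathsf X\to(0,\infty)$,
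$$
\mathsf E\Bigl[\,\prod_{i=1}^N g(X^i_{t+1})\Bigm|\mathcal F^N_t\Bigr]=\prod_{i=1}^N P_{\zeta^N_t}g\,(X^i_t). \tag{1}
$$
Populations of different sizes are defined on one probability space, with arbitrary dependence between them. The initial states need not be independent.

### B. Aggregate model and convergence

The mean-field model with initial condition $\mu_0$ is the recursion
$$
\mu_{t+1}=\mu_tP_{\zeta_t},\qquad \zeta_t=\phi_t(\mu_0,\dots,\mu_t),\qquad t\ge0. \tag{2}
$$
The following is [1, Theorem 2.5].

**Theorem 2.1.** *In the model of Section II-A, let $\zeta\mapsto P_\zeta$ and each $\phi_t$ be continuous, and let $\mu^N_0\to\mu_0$ with probability one. Then, for every $t\ge 0$,*
$$
\lim_{N\to\infty}\mu^N_t=\mu_t\qquad\text{with probability one.}
$$

*Proof:* The case $t=0$ is assumed. Suppose that the limit holds at times $0,\dots,t$. By continuity, $P_{\zeta^N_t}\to P_{\zeta_t}$ a.s.

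Fix $f\colon\mathsf X\to\mathbb R$, and consider the likelihood ratio
$$
L_N=\prod_{i=1}^N\frac{e^{f(X^i_{t+1})}}{P_{\zeta^N_t}e^f\,(X^i_t)}.
$$
By (1) we have $\mathsf E[L_N]=1$. The series $\sum_N L_N/N^2$ thus has finite mean, so with probability one $L_N\le N^2$ for all large $N$. Taking logarithms and dividing by $N$, this reads
$$
\mu^N_{t+1}(f)\le\mu^N_t\bigl(\log P_{\zeta^N_t}e^f\bigr)+\frac{2\log N}{N}. \tag{3}
$$
The right side converges a.s. to $\mu_t(\log P_{\zeta_t}e^f)$. Applying this to $\theta f$ in place of $f$, for $\theta=1,\frac12,\frac13,\dots$, gives with probability one
$$
\limsup_{N\to\infty}\mu^N_{t+1}(f)\;\le\;\lim_{\theta\downarrow0}\frac1\theta\,\mu_t\bigl(\log P_{\zeta_t}e^{\theta f}\bigr)\;=\;\mu_t(P_{\zeta_t}f)\;=\;\mu_{t+1}(f).
$$
The first equality holds because $\theta\mapsto\log P_{\zeta_t}e^{\theta f}(x)$ vanishes at the origin, where its derivative is $P_{\zeta_t}f(x)$.

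Taking $f$ to be the indicator of a state, and then its negative, shows that $\mu^N_{t+1}\to\mu_{t+1}$ a.s. $\square$

### C. Why no error estimate is needed

The simplification comes from the order of the limits. A proof of Hoeffding's inequality must bound the log moment generating function at nonzero $\theta$, uniformly over the distributions of the summands. Here $N\to\infty$ first. By the induction hypothesis, a single smooth function of $\theta$ remains, and only its slope at the origin matters.

The argument also tolerates any subexponential loss in (1).

**Proposition 2.2.** *Theorem 2.1 remains true if property (ii) of the model is replaced by the following. There are constants $c_N\ge1$ with $N^{-1}\log c_N\to0$ such that, for all $t$ and all positive $g$, the left side of (1) is at most $c_N$ times the right side.*

*Proof:* Now $\mathsf E[L_N/c_N]\le1$, so with probability one $L_N\le c_NN^2$ for all large $N$. This adds the vanishing term $N^{-1}\log c_N$ to the right side of (3). The rest of the proof is unchanged. $\square$

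For example, let $\mathsf X=\{\oplus,\ominus\}$ and $P_\zeta(x,y)\equiv\frac12$. At each step a new fair sign $\sigma=\pm1$ is drawn. Given $\sigma$, the loads move to $\oplus$ independently, each with probability $\frac12(1+\sigma N^{-1/4})$. Every configuration has conditional probability at most $2^{-N}(1+N^{-1/4})^N$, so Proposition 2.2 applies with $c_N=\exp(N^{3/4})$.

The error $W^N=\mu^N_{t+1}(\oplus)-\frac12$ satisfies $\mathsf E[W^N\mid\sigma]=\frac12\sigma N^{-1/4}$. Jensen's inequality then gives
$$
\mathsf E[(W^N)^4]\ge \frac1{16N}.
$$
Each of the three estimates in the Introduction would make this moment $O(N^{-2})$, so all three fail in this example.

## III. Application to a population of pools

Nothing in this section is needed for the proof of Theorem 2.1. Its purpose is to connect the theorem with the design in [1].

### A. Load model and linear approximation

Let $P_0$ be an irreducible transition matrix with invariant probability measure $\pi_0$, and let $\mathcal U\colon\mathsf X\to\mathbb R$ denote power consumption. By the Perron–Frobenius theorem [9], the matrix with entries $e^{\zeta\mathcal U(x)}P_0(x,y)$ has exactly one eigenvalue with a positive eigenvector, and this eigenvalue is positive and algebraically simple. Denote the eigenvalue by $e^{\Lambda_\zeta}$ and the eigenvector by $e^{h_\zeta}$, normalized so that $h_\zeta$ vanishes at a fixed state. The design in [1], which follows Todorov [10], is
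$$
P_\zeta(x,y)=P_0(x,y)\exp\bigl(\zeta\,\mathcal U(x)-\Lambda_\zeta+h_\zeta(y)-h_\zeta(x)\bigr). \tag{4}
$$

The next result supplies the continuity required in Theorem 2.1. It also recovers the linear model of [1, Proposition 2.4]. The calculation is known; see the Appendix of [1], and [11, Section 3].

**Proposition 3.1.** *If $P_0$ is irreducible, then the family (4) is smooth in $\zeta$. Its derivative at $\zeta=0$ is*
$$
\mathcal E(x,y)=\bigl[\,\mathcal U(x)-\pi_0(\mathcal U)+H(y)-H(x)\bigr]P_0(x,y), \tag{5}
$$
*where $H$ solves Poisson's equation $H-P_0H=\mathcal U-\pi_0(\mathcal U)$. The linearization of $\mu_{t+1}=\mu_tP_{\zeta_t}$ about $(\pi_0,0)$, with row vector $\Phi_t$ representing $\mu_t-\pi_0$, is*
$$
\Phi_{t+1}=\Phi_tP_0+\zeta_t\,\pi_0\mathcal E .
$$

*Proof:* By the implicit function theorem, an algebraically simple eigenvalue and its normalized eigenvector depend smoothly on the matrix. Hence (4) is smooth.

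Since $\Lambda_0=0$ and $h_0=0$, differentiating (4) gives (5) with $H=h'_0$, and with $\Lambda'_0$ in place of $\pi_0(\mathcal U)$. The rows of the derivative sum to zero, so $H-P_0H=\mathcal U-\Lambda'_0$. Applying $\pi_0$ shows that $\Lambda'_0=\pi_0(\mathcal U)$. The linearization follows from the product rule. $\square$

### B. Closed loop

Consider the pool model of [1], without super-sampling. The state records whether the pump is on or off, and the number $i\le48$ of periods spent in that mode. The switching probability lies in $(0,1)$ for $i<48$ and equals one for $i=48$, so $P_0$ is irreducible.

For a deterministic reference signal $\{r_t\}$ and fixed gains, the PI controller is
$$
\zeta^N_t=K_Pe^N_t+K_I\sum_{k=0}^te^N_k,\qquad e^N_t=r_t-\mu^N_t(\mathcal U).
$$
This is affine, and hence continuous, in $(\mu^N_0,\dots,\mu^N_t)$. Provided $\mu_0^N\to\mu_0$ a.s., Theorem 2.1 shows that the average power $\mu^N_t(\mathcal U)$ converges a.s. to $\mu_t(\mathcal U)$ at every fixed time.

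## IV. Conclusions

For finite-state loads with continuous transition and feedback laws, the mean-field limit follows from the normalization of a likelihood ratio and one derivative. Three limitations are shared with the theorem in [1]:

(i) No rate of convergence is given. A rate would require quantitative assumptions on the initial conditions, the transition matrices and the feedback law.

(ii) Time is fixed as $N\to\infty$. Convergence that is uniform in time is not claimed.

(iii) Continuity is needed along the mean-field trajectory. A threshold controller whose limit trajectory meets the threshold is not covered.
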